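# Static Ternary Quantization in Decentralized Optimization: Super-Polynomial Convergence and the Price of Per-Iteration Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that broadcasts a coarse random quantization of its current state saves bandwidth, obscures that state, and needs no record of its neighbors. Known exact algorithms of this kind use vanishing gains and have polynomial rates. We show that both limitations disappear if the agents share a random dither. We construct a three-level quantizer whose law does not depend on time, the network or the objectives. For smooth strongly convex objectives with exact gradients, it gives a constant-gain algorithm that converges almost surely to the optimum over any sequence of undirected graphs that never becomes permanently disconnected. Under uniform connectivity the error is eventually at most $\exp(-ck^{1/3})$, and every message is $(0,\delta)$-differentially private.

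We then determine the cost of stronger privacy. If the law of a message must be $\alpha$-Hölder in the state in total variation, $0<\alpha\le1$, the same algorithm has error $k^{-1/\alpha}$ up to logarithms. No algorithm communicating through such a finite-alphabet quantizer of its state can improve this exponent. Uniform continuity in total variation already rules out linear convergence. Finally, for smooth Lipschitz non-convex objectives with stochastic gradients, uniform connectivity and $\alpha<1$, a variant storing one vector per agent attains the leading error term of centralized stochastic gradient descent. All privacy statements concern a single iteration.

## I. Introduction

Sensor networks, robot teams and distributed learning systems often minimize a sum of private objectives without a coordinator. Their links carry few bits, may change in every round, and may be overheard. A simple design for this setting passes each agent's current state through one fixed random quantizer and broadcasts the result. We call such a quantizer *static*.

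Wang and Başar [1] observed that a static ternary quantizer makes each message $(0,\delta)$-differentially private. They combined it with the coupling $\mathcal Q(x_j)-\mathcal Q(x_i)$, which preserves the network average [2], to obtain privacy together with exact convergence. The price is speed. Quantization noise persists when the agents agree, so it must be damped by a vanishing gain. Their conditions $\sum(\epsilon^k)^2<\infty$ and $\sum\epsilon^k(\lambda^k)^2<\infty$ force the gradient stepsizes to satisfy $\sum_{k\le T}\epsilon^k\lambda^k=O(T^{1/4})$. Their bound on the squared gradient is therefore no better than $T^{-1/4}$. The other exact algorithms with static quantizers that we know of also use vanishing gains and have at best polynomial guarantees [3]–[5].

Faster methods give up the static design. Zooming encoders [6] and compressed gossip [7] encode against stored copies of earlier states. Olshevsky's ternary consensus protocol [8] allows changing graphs, but it stores estimates for every past neighbor, needs a connected set of recurring edges, and takes time polynomial in the inverse accuracy. One-bit computation in anonymous dynamic networks is possible when agents accumulate information over time [9]. The closest method is Moniqua [10], which sends states modulo a period, needs no extra memory, and attains the leading error term of unquantized stochastic gradient descent. Its period is tuned to an a priori bound on disagreement, which depends on the stepsize, a bound on the sampled gradients, and the network.

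This leaves two questions. Is slow convergence inherent to static quantizers? How much of it is forced by the privacy that they provide? In this paper we answer both, assuming symmetric links and a shared dither that may be public. The contributions are the following.

1. We construct a static ternary quantizer and an average-preserving coupling whose noise is controlled by the disagreement that it removes. No bound on the states is needed. Two levels cannot have this property, and neither can the coupling of [1] with any finite number of levels.
2. For smooth strongly convex problems with exact gradients, we prove exact convergence with constant gains under long-term connectivity alone. Under uniform connectivity, accuracy $\eta$ takes $O(\ln^3(1/\eta))$ rounds. To our knowledge, this is the first super-polynomial rate for exact decentralized optimization with a static finite-alphabet quantizer.
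3. For the non-convex stochastic setting of [1], we obtain the centralized leading term of order $1/\sqrt{mT}$ with $m$ agents on uniformly connected time-varying networks.
4. We prove a converse that allows arbitrary memory and update rules. It identifies the optimal convergence exponent for every Hölder privacy profile, and it excludes linear convergence whenever the profile vanishes at zero.

Several ingredients have precedents. Periodic quantizers appear in [10], [11]. Shared thresholds that make the variance depend on a distance appear in [12]. Randomly sampled scales are used for one-bit mean estimation in [13]; see also [14]. In [12]–[14] the decoder uses a real-valued reference point, whereas both ends of our links must compute the same flow from two symbols. Withholding an update until a gap is certified is an idea from [8]. Our convex algorithm is an inexact dual gradient method in the spirit of [15], [16].

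Sec. II states the model, and Sec. III introduces the quantizer and the algorithms. Secs. IV and V treat non-convex and strongly convex objectives. Sec. VI proves the privacy guarantee and the converse, and Sec. VII concludes.

**Notation:** $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. For a stacked vector $x=(x_1,\dots,x_m)$, let $\bar x$ be the mean of its blocks and $V(x)=\sum_i\|x_i-\bar x\|^2$. We write $V_k=V(x^k)$. Total variation distance is denoted by TV.

## II. Problem Formulation

A network of $m\ge2$ agents seeks to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),$$

where only agent $i$ has access to $f_i$. Local arithmetic is exact.

The links in round $k$ are described by symmetric weights $w_{ij}^k\ge0$ with $\sum_{j\ne i}w_{ij}^k\le1$. Their Laplacian $\mathcal L^k$ satisfies $\mathcal L^k\preceq2I$. Let $\mathcal F_k$ contain everything that precedes round $k$, including the current states. An adversary who knows $\mathcal F_k$ may choose the weights. After that choice, all agents receive a fresh, independent dither $\xi^k$. We write $\mathbb E_k$ for expectation given $\mathcal F_k$ and the weights of round $k$.

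Each convergence result uses one of the following assumptions on the objectives.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient of norm at most $G$, and $0<\Delta=f(0)-\inf f<\infty$. Given the past, the weights and the dither, the stochastic gradients $g_i^k$ are independent across agents, have means $\nabla f_i(x_i^k)$, and have variances at most $\sigma^2$, where $\sigma>0$.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, which agent $i$ evaluates exactly. We write $\kappa=L/\mu$, denote the minimizer of $f$ by $x^*$, and put $\hat x^*=(x^*,\dots,x^*)$.

Each also uses one of the following assumptions on the network.

**Assumption 3 (long-term connectivity).** All nonzero weights are at least some $w>0$. Almost surely, for every $k$, the union of the graphs from round $k$ onward is connected.

**Assumption 4 (uniform connectivity).** There are an integer $B\ge1$ and $\rho>0$ such that, for every multiple $k$ of $B$,

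$$\mathbb E\Big[\sum_{t=k}^{k+B-1}\mathcal L^t\,\Big|\,\mathcal F_k\Big]\succeq\rho\Big(I-\frac{\mathbf 1\mathbf 1^T}{m}\Big).$$

Assumption 3 allows arbitrarily long gaps between contacts. Assumption 4 covers fixed connected graphs and random gossip. It holds with $\rho=w/m^2$ if nonzero weights are at least $w$ and each block of $B$ rounds has a connected union. Since $\rho\le2B$, the number $\chi=\sqrt{Bmd/\rho}$ is at least one.

**Definition 1.** A *static quantizer* maps a state $x$ and a dither $\xi$ to a symbol $\mathcal Q(x)$ in a finite alphabet, possibly using private randomness, by the same rule in every round. It has *privacy profile* $\omega$, a nondecreasing function, if for all $x,y$,

$$\mathrm{TV}\big(\mathrm{Law}(\xi,\mathcal Q(x)),\ \mathrm{Law}(\xi,\mathcal Q(y))\big)\le\omega(\|x-y\|_1).$$

One message is then $(0,\omega(1))$-differentially private in the sense of [1], even against an observer who knows the dither. The profile also records how well smaller changes are hidden. The quantizer of [1] with range $r$, extended by clipping, has profile $\omega(s)=s/r$.

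## III. Static-Quantization-Based Decentralized Optimization Algorithms

We first explain why the usual coupling has to be changed. Suppose that two agents with scalar states $x,y$ move to $x+\epsilon\Phi$ and $y-\epsilon\Phi$, where $\Phi=\Phi(x,y)$ is a random flow. Their expected squared disagreement does not increase exactly when

$$\epsilon\,\mathbb E[\Phi^2]\le(y-x)\,\mathbb E[\Phi].\tag{1}$$

**Proposition 1.** Let $\mathcal Q$ be a static scalar quantizer with $K$ symbols. Let $\Phi(x,y)=\psi(\mathcal Q(y))-\psi(\mathcal Q(x))$ be square integrable, where $\psi$ may depend on the dither. If (1) holds for some $\epsilon>0$ and all $x,y$, then $\Phi(x,y)=0$ almost surely for all $x,y$.

*Proof.* By (1) and the Cauchy–Schwarz inequality, $\mathbb E[\Phi(x,y)^2]\le(y-x)^2$. Quantize $n+1$ equally spaced points from $x$ to $y$, using the same dither and independent private randomness. Erasing loops from the resulting sequence of symbols leaves at most $K-1$ of its steps, and their flows add up to $\Phi(x,y)$. Hence

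$$\mathbb E[\Phi(x,y)^2]\le(K-1)\,n\,\big((y-x)/n\big)^2.$$

Let $n\to\infty$. ∎

Every antisymmetric function of two binary symbols has this difference form. A nonzero antisymmetric flow satisfying (1) therefore needs at least three symbols. We now show that three suffice.

**Definition 2.** Fix $\delta\in(0,1]$ and $\alpha\in[0,1]$, and let

$$\pi(q)=\frac{\delta\,\min\{q,1\}^\alpha}{(2+|\ln q|)^2},\qquad q>0.$$

The dither is a pair $\xi=(q,u)$ of independent variables. The shift $u$ is uniform on $[0,6)$. The scale $q$ has density $\pi(q)/q$ on $(0,\infty)$ and equals zero with the remaining probability. Let $\tau$ have period 6 and equal $-1$ on $[0,1)$, $+1$ on $[2,3)$, and $0$ on the rest of $[0,6)$. Coordinate by coordinate, set

$$\mathcal Q(x)=\tau(x/q+u),\qquad \Phi(x,y)=\frac q2\,\big|\mathcal Q(x)\mathcal Q(y)\big|\,\big(\mathcal Q(y)-\mathcal Q(x)\big).$$

If $q=0$, all symbols and flows are zero.

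The law of $q$ is well defined because $\int_0^\infty(2+|\ln q|)^{-2}\,dq/q=1$. The flow is a multiple of the usual difference, but it is switched off whenever either symbol is zero. A nonzero flow thus certifies $|y-x|>q$. At fine scales it can point in the wrong direction. The next lemma shows that scales comparable to $|y-x|$ outweigh these errors.

**Lemma 1.** For scalars $x,y$ and $s=y-x$, we have $|\Phi|\le|s|$ and $\mathbb E[\Phi]=h(s)$ for an odd function $h$. For $s\ne0$,

$$\mathbb E[\Phi^2]\le4\,s\,h(s),\qquad s\,h(s)\ge\frac{s^2\,\pi(|s|/3)}{90}.$$

*Proof.* See Appendix B. ∎

> **Common step in round $k$.** Agent $i$ broadcasts $\mathcal Q(x_i^k)$, computed with $\xi^k$. From the received symbols it forms
> $$F_i^k=\sum_jw_{ij}^k\,\Phi(x_i^k,x_j^k).$$
>
> **Algorithm 1 (stochastic gradients).** Start from $x_i^0=0$ and set
> $$x_i^{k+1}=x_i^k+\tfrac18F_i^k-\gamma g_i^k.$$
>
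> **Algorithm 2 (strongly convex objectives).** Start from any $x_i^0$ and from $y_i^0=0$, and set
> $$y_i^{k+1}=y_i^k+\frac{\mu}{32\kappa}F_i^k,\qquad x_i^{k+1}=x_i^k-\frac1L\big(\nabla f_i(x_i^k)-y_i^{k+1}\big).$$

Neither algorithm stores anything about a neighbor between rounds. Algorithm 2 does not use the round number, the connectivity parameters, or a bound on the states.

Define the dissipation

$$D_k=\sum_{i<j}w_{ij}^k\sum_{l=1}^d s_{ijl}^k\,h(s_{ijl}^k),\qquad s_{ijl}^k=(x_j^k-x_i^k)_l.$$

Antisymmetry of $\Phi$ gives the first two relations below. Jensen's inequality and Lemma 1 give the third:

$$\sum_iF_i^k=0,\qquad \mathbb E_k\langle x^k,F^k\rangle=-D_k,\qquad \mathbb E_k\|F^k\|^2\le8D_k.\tag{2}$$

Under Assumption 4, for $0<a\le1\le b$, put

$$\theta(a,b)=\frac{\rho}{B^2}\min_{a/(6\chi)\le q\le b}\pi(q).$$

By the definition of $\pi$,

$$\frac{\delta\rho}{B^2}\,\frac{(a/(6\chi))^\alpha}{(2+\ln(6\chi b/a))^2}\le\theta(a,b)\le1.\tag{3}$$

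**Lemma 2.** Under Assumption 4, let $k$ be a multiple of $B$. For either algorithm, on the event $a^2\le V_k\le b^2$,

$$\mathbb E\Big[\sum_{t=k}^{k+B-1}\big(D_t+\|x^{t+1}-x^t\|^2\big)\,\Big|\,\mathcal F_k\Big]\ge\frac{\theta(a,b)}{720}V_k.$$

*Proof.* See Appendix C. ∎

**Remark 1.** A fixed exchange rule needs the shared dither. Without it, the flow between two agents takes finitely many values. Convergent states can then move only finitely often, so their total displacement lies in a countable set. Exact averaging fails for all but countably many initial gaps.

## IV. Convergence Analysis in the Non-convex Case

By (2), quantization does not enter the update of $\bar x^k$ directly. The main task is to bound the disagreement.

**Theorem 1.** Under Assumptions 1 and 4, run Algorithm 1 for $T$ rounds with $\gamma=\sqrt{2m\Delta/(L\sigma^2T)}$. Let $r_T=(\ln^4T/T)^{1/(1+\alpha)}$. As $T\to\infty$,

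$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(\bar x^k)\|^2\le\sqrt{\frac{8L\Delta\sigma^2}{mT}}+O(r_T).$$

Moreover, $\mathbb E\|\nabla f(x_i^k)-\nabla f(\bar x^k)\|^2=O(r_T)$ uniformly in $i$ and $k<T$. The implied constants depend on $m,d,\delta$ and the constants in the two assumptions.

*Proof.* Put $\beta=\gamma^2m(G^2+\sigma^2)$. Then $\mathbb E_k\|\gamma g^k\|^2\le\beta=O(1/T)$. By (2),

$$\mathbb E_kV(x^k+F^k/8)\le V_k-D_k/8.$$

Since $\sqrt V$ is a seminorm bounded by $\|\cdot\|$, Minkowski's and Young's inequalities give, for $j\ge0$ and $0<\nu\le1$,

$$\mathbb E[V_{k+j}\mid\mathcal F_k]^{1/2}\le V_k^{1/2}+j\beta^{1/2},\tag{4}$$

$$\mathbb E_kV_{k+1}\le(1+\nu)V_k-D_k/8+2\beta/\nu.\tag{5}$$

Take $T$ large enough that $r_T\le1$ and $\gamma\le1/L$. Set $a^2=r_T$, $b^2=T^3$ and $\vartheta=\theta(a,b)/7200$.

Let $k$ be a multiple of $B$. Since $\mathbb E_t\|x^{t+1}-x^t\|^2\le D_t/4+2\beta$, Lemma 2 shows that, when $a^2\le V_k\le b^2$,

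$$\frac18\sum_{t=k}^{k+B-1}\mathbb E[D_t\mid\mathcal F_k]\ge\vartheta V_k-\frac{B\beta}{4}.$$

Iterate (5) over the block with $\nu=\vartheta/(4B)$, for which $(1+\nu)^B\le1+\vartheta/2$. Whenever $V_k\le b^2$, this gives

$$\mathbb E[V_{k+B}\mid\mathcal F_k]\le(1-\vartheta/2)V_k+\vartheta a^2+13B^2\beta/\vartheta.\tag{6}$$

The term $\vartheta a^2$ covers the case $V_k<a^2$.

Let $A_k$ be the event that $V_j\le b^2$ for all multiples $j\le k$ of $B$. Since $V_0=0$, (6) yields

$$\mathbb E[V_k\mathbf 1_{A_k}]\le2a^2+26B^2\beta/\vartheta^2=O(r_T).$$

The last step uses (3), by which $\beta/\vartheta^2=O\big(\ln^4T/(Tr_T^\alpha)\big)=O(r_T)$.

For $k<T$, (4) and Markov's inequality give $P(A_k^c)\le T^3\beta/b^2=\beta$. Applying (4) once more inside each block, we obtain

$$\max_{k<T}\mathbb E\min\{L^2V_k,\,4G^2\}=O(r_T).\tag{7}$$

This proves the second claim.

For the first, we use the standard descent argument [1], [17]. By (2), $\bar x^{k+1}=\bar x^k-\frac\gamma m\sum_ig_i^k$. Smoothness and $\gamma\le1/L$ imply

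$$\mathbb E_kf(\bar x^{k+1})\le f(\bar x^k)-\frac\gamma2\|\nabla f(\bar x^k)\|^2+\frac\gamma2\Big\|\nabla f(\bar x^k)-\frac1m\sum_i\nabla f_i(x_i^k)\Big\|^2+\frac{L\gamma^2\sigma^2}{2m}.$$

The second squared norm is at most $\min\{L^2V_k,4G^2\}$. Summing and using (7) bounds the average squared gradient by $2\Delta/(\gamma T)+L\gamma\sigma^2/m+O(r_T)$. Substituting $\gamma$ finishes the proof. ∎

**Remark 2.** The leading term is the usual bound for centralized stochastic gradient descent with $m$ samples per round. For $\alpha<1$, the network, the quantizer and $\delta$ affect only a lower-order term. For $\alpha=1$, the whole bound is $O(\ln^2T/\sqrt T)$.

## V. Convergence Analysis in the Strongly Convex Case

Let $f_i^*$ be the convex conjugate of $f_i$. For Algorithm 2, define

$$z_i^k=\nabla f_i^*(y_i^k),\qquad e^k=x^k-z^k,\qquad y_i^*=\nabla f_i(x^*),$$

$$\Psi_k=\frac1\mu\sum_i\big(f_i^*(y_i^k)-f_i^*(y_i^*)\big)+\frac12\|e^k\|^2.$$

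By (2), $\sum_iy_i^k=0$ for every $k$. The next lemma requires no connectivity.

**Lemma 3.** Under Assumption 2,

$$V_k\le\|x^k-\hat x^*\|^2\le4\Psi_k,\qquad \Psi_k\le\kappa V_k+2\kappa\|e^k\|^2,\tag{8}$$

$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac{D_k+\|e^k\|^2}{64\kappa},\tag{9}$$

$$D_k+\mathbb E_k\|x^{k+1}-x^k\|^2\le2\big(D_k+\|e^k\|^2\big).\tag{10}$$

*Proof.* See Appendix D. ∎

**Theorem 2.** Under Assumptions 2 and 3, every state $x_i^k$ of Algorithm 2 converges to $x^*$ almost surely.

*Proof.* By (9), $\Psi_k$ is a nonnegative supermartingale and $\sum_k(D_k+\|e^k\|^2)$ has finite expectation. By (2), so does $\sum_k\|F^k\|^2$. Thus, almost surely, these sums are finite and $x^k,z^k,y^k$ are bounded.

The function $\pi$ is positive and continuous, and nonzero weights are at least $w$. Therefore $D_k\to0$ and Lemma 1 imply

$$\max_{(i,j):\,w_{ij}^k>0}\|x_i^k-x_j^k\|\to0,\tag{11}$$

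where an empty maximum is zero. It remains to prevent groups of agents from drifting between contacts.

For a set $S$ of agents, let $I_k^S$ indicate that no edge leaves $S$ in round $k$. We claim that

$$\sum_kI_k^S\sum_{i\in S}\big(f_i^*(y_i^{k+1})-f_i^*(y_i^k)\big)\tag{12}$$

converges almost surely. By smoothness of $f_i^*$, the inner sum equals

$$\frac{\mu}{32\kappa}\sum_{i\in S}\langle x_i^k,F_i^k\rangle+O\big(\|e^k\|\|F^k\|+\|F^k\|^2\big).$$

The remainder is summable. When $I_k^S=1$, the sum of inner products has conditional mean in $[-D_k,0]$ and conditional variance at most $8\|x^k\|^2D_k$. Both are summable, so Lemma 4(b) proves the claim.

Fix a sample path on which these conclusions hold for every $S$. Suppose that $z^{k_n}\to z^\infty$ along a subsequence, and group the agents by the value of $z_i^\infty$. Assume that there are at least two groups. Let $l_n\ge k_n$ be the first round with an edge between different groups. It exists by Assumption 3.

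A group $S$ with common limit $v$ is isolated in rounds $k_n,\dots,l_n-1$. Hence $\sum_{i\in S}(y_i^{l_n}-y_i^{k_n})=0$, and strong convexity of $f_i^*$ gives

$$\frac1{2L}\sum_{i\in S}\|y_i^{l_n}-y_i^{k_n}\|^2\le\sum_{i\in S}\big(f_i^*(y_i^{l_n})-f_i^*(y_i^{k_n})\big)-\sum_{i\in S}\langle z_i^{k_n}-v,\ y_i^{l_n}-y_i^{k_n}\rangle.$$

The first sum on the right tends to zero because (12) converges. The second does so because $y^k$ is bounded. Consequently $z^{l_n}\to z^\infty$, and hence $x^{l_n}\to z^\infty$. The edges between groups in rounds $l_n$ now contradict (11).

Every limit point of $z^k$ is therefore of the form $(v,\dots,v)$. Since $\sum_i\nabla f_i(z_i^k)=\sum_iy_i^k=0$, we have $v=x^*$. Finally, $e^k\to0$. ∎

Uniform connectivity makes this statement quantitative.

**Theorem 3.** Under Assumptions 2 and 4, let $\eta,p\in(0,1)$, $R=\sqrt{1+\Psi_0}$ and $\Lambda=\ln\big(2\chi\kappa R/(p\eta)\big)$. With probability at least $1-3p$, Algorithm 2 satisfies $\|x^k-\hat x^*\|\le\eta$ simultaneously for all

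$$k\ge C\,\frac{\kappa^2B^3\Lambda^3}{\delta\rho}\left(\frac{\chi\sqrt\kappa}{\eta\sqrt p}\right)^{\alpha},\tag{13}$$

where $C$ is an absolute constant.

*Proof.* Put $J=(p\eta^2/4,\ R^2/p]$, $a=\eta\sqrt{p/(8\kappa)}$ and $b=2R/\sqrt p$. Let $k$ be a multiple of $B$ with $\Psi_k\in J$.

By (8), either $\|e^k\|^2\ge\Psi_k/(4\kappa)$, or $\Psi_k/(2\kappa)\le V_k\le4\Psi_k$. In the second case $a^2\le V_k\le b^2$, so Lemma 2 and (10) apply. In both cases,

$$\sum_{t=k}^{k+B-1}\mathbb E\big[D_t+\|e^t\|^2\mid\mathcal F_k\big]\ge\frac{\theta(a,b)}{2880\,\kappa}\Psi_k.$$

By (9), it follows that $\mathbb E[\Psi_{k+B}\mid\mathcal F_k]\le(1-\vartheta)\Psi_k$, where now $\vartheta=\theta(a,b)/(2\cdot10^5\kappa^2)$.

Let $k_*$ be the first multiple of $B$ at which $\Psi_k\notin J$. Iteration and Markov's inequality give

$$P(k_*>nB)\le(1-\vartheta)^n\,\frac{4R^2}{p\eta^2}\le p\qquad\text{for }n=\lceil2\Lambda/\vartheta\rceil.$$

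By Lemma 4(a), the probability that $\Psi_k$ ever exceeds $R^2/p$ is at most $p$. Likewise, the probability that $\Psi_{k_*}\le p\eta^2/4$ and $\Psi_k$ later exceeds $\eta^2/4$ is at most $p$.

Outside these three events, (8) gives the required accuracy for all $k\ge nB$. By (3), $nB$ is at most the right side of (13). ∎

**Corollary 1.** Under Assumptions 2 and 4, the following hold almost surely for Algorithm 2.

1. If $\alpha=0$, then $\|x^k-\hat x^*\|\le\exp(-ck^{1/3})$ for all large $k$, with a deterministic $c>0$.
2. If $0<\alpha\le1$, then $\|x^k-\hat x^*\|=O\big((\ln^4k/k)^{1/\alpha}\big)$.

*Proof.* Use Theorem 3 with $\eta=e^{-n}$ and $p=n^{-2}$ for $n\ge2$. The threshold (13) is $O(n^{3+\alpha}e^{\alpha n})$. Apply the Borel–Cantelli lemma. ∎

**Corollary 2.** Under Assumption 3, the iteration $x_i^{k+1}=x_i^k+F_i^k/32$ converges almost surely to the average of the initial states. Suppose that each block of $B$ rounds has a connected union, nonzero weights are at least $1/m$, and $\alpha=0$. Then, with probability at least $1-3p$, the error stays below $\eta$ after $O(m^3B^3\Lambda^3/\delta)$ rounds.

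*Proof.* For $f_i(x)=\frac12\|x-x_i^0\|^2$, Algorithm 2 has $x_i^k=x_i^0+y_i^k$ and reduces to this iteration. Apply Theorem 2, and Theorem 3 with $\rho=m^{-3}$. ∎

**Remark 3.** Olshevsky [8, Remarks 2.6 and 2.7] asked for a ternary consensus bound on such graph sequences and suggested that storage for each neighbor is unavoidable. Corollary 2 gives a bound polylogarithmic in $1/\eta$, with only the state stored. It uses a shared dither, which his deterministic model does not provide.

**Remark 4.** For $0<\zeta\le1$, the factor $(2+|\ln q|)^{-2}$ in $\pi$ can be replaced by $\frac\zeta2(2+|\ln q|)^{-1-\zeta}$. The same proofs then give the exponent $1/(2+\zeta)$ in place of $1/3$.

## VI. Privacy Analysis

We first compute the privacy profile of the quantizer. We then show that a profile limits the speed of every algorithm.

**Theorem 4.** The quantizer in Definition 2 has privacy profile

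$$\omega(s)=\int_0^\infty\min\{1,s/q\}\,\pi(q)\,\frac{dq}q\ \le\ \delta\min\{s,1\}^\alpha.$$

In particular, each message is $(0,\delta)$-differentially private on all of $\mathbb R^d$, even when the dither is public. For every $\alpha\in[0,1]$, $\omega(s)\to0$ as $s\to0$.

*Proof.* Quantize $x$ and $y$ with the same dither. The function $\tau$ has four jumps per period of length six. Given $q>0$, a union bound over coordinates shows that the outputs differ with probability at most $\min\{1,\,2\|x-y\|_1/(3q)\}$. This proves that $\omega$ is a profile.

The upper bound follows from $\min\{1,s/q\}\min\{q,1\}^\alpha\le\min\{s,1\}^\alpha$. The limit follows by dominated convergence. ∎

For $\alpha=1$ and $\delta=1/r$, this recovers the profile $s/r$ of [1] without restricting the states. Larger $\alpha$ gives a better bound on small changes. For example, with the past fixed in Algorithm 1, an agent's next message is $(0,\delta\gamma^\alpha)$-private with respect to its current gradient.

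**Remark 5.** As in [1], the guarantee concerns one iteration, and we claim no privacy for an entire run. For $\alpha=0$, the bound $\delta$ follows simply because all agents are silent with probability $1-\delta$. The single value $\omega(1)$ is thus a weak constraint. What limits the convergence rate is the behavior of $\omega$ near zero.

For the converse, take two agents with

$$f_1(x)=\tfrac12(x-2x^*)^2,\qquad f_2(x)=\tfrac12x^2,$$

where only agent 1 knows the optimum $x^*\in\mathbb R$. In round $k$, agent 1 sends only $M_k=\mathcal Q(x_1^k)$, with the quantizer's randomness drawn after both states are fixed. Agent 2 may send anything. Both agents may use unlimited memory, private randomness, and arbitrary measurable time-varying updates. In particular, $x_2^k$ is a function of agent 2's private randomness and $(\xi^t,M_t)_{t<k}$.

**Theorem 5.** Fix any such algorithm and any static quantizer with privacy profile $\omega$.

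1. For all but countably many $x^*$, almost surely,
$$x_2^k\to x^*\quad\Longrightarrow\quad\sum_k\omega\big(|x_1^k-x_2^k|\big)=\infty.$$
2. If $\omega(s)\to0$ as $s\to0$, then for almost every $x^*$ the probability that both states converge to $x^*$ geometrically is zero.

*Proof.* Number the symbols $1,\dots,K$. Realize the quantizer as $H(x,\xi^k,U_k)$ by inverting its conditional distribution function at a fresh uniform variable $U_k$. Thus $M_k=H(x_1^k,\xi^k,U_k)$.

Call round $k$ a *mismatch* if $M_k\ne H(x_2^k,\xi^k,U_k)$. A mismatch requires $U_k$ to lie between corresponding values of the two distribution functions. Each such gap is at most their total variation distance. Averaging over $\xi^k$ gives

$$P(\text{mismatch in round }k\mid\text{past})\le K\,\omega\big(|x_1^k-x_2^k|\big).\tag{14}$$

Let $Z$ consist of agent 2's private randomness and all $(\xi^k,U_k)$. Its law does not depend on $x^*$.

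A *correction list* $\ell$ is a finite set of rounds with one symbol for each. Define $X^k(Z,\ell)$ by running agent 2 alone. In a listed round it receives the listed symbol. In any other round it receives the output of $H$ at its own state. By induction, the true state $x_2^T$ equals $X^T(Z,\ell)$ when $\ell$ records the mismatches before round $T$.

For claim 1, suppose that the sum is finite. By (14) and Lemma 4(c), there are almost surely only finitely many mismatches. Convergence then requires $\lim_kX^k(Z,\ell)=x^*$ for some $\ell$. There are countably many lists, and for each one the limit, where it exists, has countably many atoms. For any $x^*$ outside the union of these sets of atoms, the event has probability zero.

For claim 2, convergence of both states makes the right side of (14) tend to zero. By Lemma 4(c), there are then almost surely $o(T)$ mismatches before round $T$.

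Fix a rational $c>0$, and choose $\nu\in(0,1)$ with $\nu\ln(eK/\nu)\le c/2$. The number of lists with at most $\nu T$ entries in the first $T$ rounds is at most $(eK/\nu)^{\nu T}\le e^{cT/2}$. Let $E_T(x^*)$ be the event that one of these lists satisfies $|X^T(Z,\ell)-x^*|\le e^{-cT}$. By Fubini's theorem,

$$\int_{\mathbb R}P\big(E_T(x^*)\big)\,dx^*\le2e^{-cT/2}.$$

These bounds are summable. For almost every $x^*$, therefore, almost surely only finitely many $E_T(x^*)$ occur. Geometric convergence would force $E_T(x^*)$ for all large $T$ and some rational $c>0$. Taking the union over $c$ finishes the proof. ∎

**Corollary 3.** Let $0<\alpha\le1$, and require the privacy profile $\delta s^\alpha$. In the setting of Theorem 5, the best almost-sure convergence exponent is exactly $1/\alpha$. Algorithm 2 has error $O\big((\ln^4k/k)^{1/\alpha}\big)$ almost surely for every $x^*$. For every algorithm and all but countably many $x^*$, the probability that both errors are $O\big((k\ln^2k)^{-1/\alpha}\big)$ is zero.

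*Proof.* The upper bound follows from Corollary 1 and Theorem 4. The excluded rate would make $\sum_k|x_1^k-x_2^k|^\alpha$ finite, contrary to Theorem 5. ∎

In particular, no change of gains, memory or update rule lets the state quantizer of [1] achieve error $O(k^{-1-\zeta})$ with $\zeta>0$ on this family of problems.

## VII. Conclusions

With a shared dither and symmetric links, a static three-level quantizer supports exact optimization of smooth strongly convex objectives using exact gradients and constant gains. On uniformly connected networks the convergence can be faster than any polynomial. A Hölder privacy profile of order $\alpha$ slows it to the exponent $1/\alpha$, and no algorithm can avoid that loss. For $\alpha<1$, the same quantizer preserves the centralized leading term in non-convex stochastic optimization.

We have not optimized the dependence on $\kappa$ and $B$. For profiles that vanish more slowly than every power, a gap remains between our stretched-exponential rate and the linear rate excluded by Theorem 5.

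## Appendix

### A. Preliminary results

**Lemma 4** (standard martingale facts; see [18]).

(a) A nonnegative supermartingale $X_k$ converges almost surely. For a stopping time $k_*$ and $t>0$, on the event $k_*<\infty$,
$$P\Big(\sup_{k\ge k_*}X_k\ge t\,\Big|\,\mathcal F_{k_*}\Big)\le X_{k_*}/t.$$

(b) A martingale with square-integrable increments converges almost surely on the event that their conditional variances are summable.

(c) Let $A_k\in\mathcal F_{k+1}$ and $p_k=P(A_k\mid\mathcal F_k)$. Almost surely, only finitely many $A_k$ occur on the event $\sum_kp_k<\infty$. Also, $T^{-1}\sum_{k<T}(\mathbf 1_{A_k}-p_k)\to0$ almost surely.

We also use standard consequences of Assumption 2. The conjugate $f_i^*$ is $1/L$-strongly convex, its gradient is $1/\mu$-Lipschitz, and $\nabla f_i^*=(\nabla f_i)^{-1}$. The map $x\mapsto x-\nabla f_i(x)/L$ is $(1-1/\kappa)$-Lipschitz.

### B. Proof of Lemma 1

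By antisymmetry we may assume $s>0$. Given $q>0$, put $t=s/q$. The phase $x/q+u$ is uniform modulo 6. Computing the overlaps of the unit intervals in the definition of $\tau$ gives

$$P(\Phi=q\mid q)=\frac16\sum_{n\ge0}(1-|t-2-6n|)_+,$$

$$P(\Phi=-q\mid q)=\frac16\sum_{n\ge0}(1-|t-4-6n|)_+.$$

Points at which $\tau$ has opposite nonzero values are more than one apart, so $|\Phi|\le s$. All integrals below are therefore absolutely convergent.

The function $q\pi(q)$ is nondecreasing, because the derivative of $\ln\pi$ with respect to $\ln q$ is at least $-2/(2+|\ln q|)\ge-1$. Hence $A(t)=\pi(s/t)/t$ is nonincreasing. Put $\lambda(t)=1-|t-2|$ on $[1,3]$. Substituting $q=s/t$ yields

$$h(s)=\frac s6\int_1^3\lambda(t)\sum_{n\ge0}\left[\frac{A(t+6n)}{t+6n}-\frac{A(t+6n+2)}{t+6n+2}\right]dt,$$

$$\mathbb E[\Phi^2]=\frac{s^2}6\int_1^3\lambda(t)\sum_{n\ge0}\left[\frac{A(t+6n)}{(t+6n)^2}+\frac{A(t+6n+2)}{(t+6n+2)^2}\right]dt.$$

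Let $I=\int_1^3\lambda(t)A(t)\,dt/t$. In the first formula every bracket is nonnegative, and the bracket for $n=0$ is at least

$$\frac{2A(t)}{t(t+2)}\ge\frac{2A(t)}{5t}.$$

Thus $h(s)\ge sI/15$. The sum in the second formula is at most

$$A(t)\sum_{j\ge0}(t+2j)^{-2}\le A(t)\Big(\frac1{t^2}+\frac1{2t}\Big)\le\frac{3A(t)}{2t}.$$

Therefore $\mathbb E[\Phi^2]\le s^2I/4\le4s\,h(s)$.

Finally, $\lambda$ is a probability density with mean 2. Jensen's inequality gives $I\ge A(3)/2=\pi(s/3)/6$, which proves the lower bound. ∎

### C. Proof of Lemma 2

Let $\pi_*=B^2\theta(a,b)/\rho$, so that $\pi_*\le1$. Consider a difference $s=s_{ijl}^k$ with $s^2\ge V_k/\chi^2$. It also satisfies $s^2\le2V_k$. We claim that, for every real $s'$,

$$s'h(s')+(s'-s)^2\ge\pi_*s^2/360.$$

If $|s'-s|\ge|s|/2$, the second term suffices. Otherwise $|s'|\ge|s|/2$ and $|s'|/3\in[a/(6\chi),b]$, so Lemma 1 applies.

Take $s'=s_{ijl}^t$, multiply by $w_{ij}^t$, and sum over $i<j$ and $l$. The omitted differences have squares below $V_k/\chi^2$ and total weight at most $md/2$. Using $\mathcal L^t\preceq2I$, we obtain

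$$D_t+2\|x^t-x^k\|^2\ge\frac{\pi_*}{360}\Big(\big\langle x^k,(\mathcal L^t\otimes I_d)x^k\big\rangle-\frac{\rho V_k}{2B}\Big).$$

Sum over the block and condition on $\mathcal F_k$. By Assumption 4, the right side becomes at least $\pi_*\rho V_k/720$. On the left, the Cauchy–Schwarz inequality gives

$$2\sum_{t=k}^{k+B-1}\|x^t-x^k\|^2\le B^2\sum_{t=k}^{k+B-1}\|x^{t+1}-x^t\|^2.$$

Dividing by $B^2$ proves the lemma. ∎

### D. Proof of Lemma 3

We omit the index $k$ and mark the next iterate by $+$. Put $\epsilon=\mu/(32\kappa)$ and $\Gamma=\sum_i(f_i^*(y_i)-f_i^*(y_i^*))$. Since $\sum_iy_i=\sum_iy_i^*=0$,

$$\Gamma=\sum_i\big(f_i(x^*)-f_i(z_i)-\langle\nabla f_i(z_i),x^*-z_i\rangle\big)\ge\frac\mu2\|z-\hat x^*\|^2.$$

Strong convexity of the conjugates gives

$$\Gamma\le\sum_i\langle z_i-\bar z,\ y_i-y_i^*\rangle-\frac1{2L}\|y-y^*\|^2\le\frac L2V(z).$$

Together with $x=z+e$ and $V(z)\le2V(x)+2\|e\|^2$, these inequalities prove (8).

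Smoothness of the conjugates and (2) yield

$$\mathbb E_k\Gamma^+\le\Gamma-\epsilon D+\epsilon\sqrt{8D}\,\|e\|+4\epsilon^2D/\mu.$$

Since $\sqrt{8D}\,\|e\|\le D/4+8\|e\|^2$ and $\kappa\ge1$,

$$\frac{\mathbb E_k\Gamma^+-\Gamma}{\mu}\le-\frac{5D}{256\kappa}+\frac{\|e\|^2}{4\kappa}.\tag{15}$$

Next, $\|x-z^+\|\le\|e\|+\|F\|/(32\kappa)$. The primal update is a gradient step with fixed point $z^+$, so

$$\|e^+\|\le(1-1/\kappa)\|x-z^+\|\le\Big(1-\frac1\kappa\Big)\|e\|+\frac1\kappa\cdot\frac{\|F\|}{32}.$$

Convexity of the square and (2) give

$$\mathbb E_k\|e^+\|^2\le\Big(1-\frac1\kappa\Big)\|e\|^2+\frac{D}{128\kappa}.$$

Adding half of this inequality to (15) proves (9).

Finally, $\|x^+-x\|\le\|x-z^+\|$ because $y_i^+=\nabla f_i(z_i^+)$. Hence $\mathbb E_k\|x^+-x\|^2\le2\|e\|^2+D/64$, which gives (10). ∎
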